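\documentclass{article}
\usepackage{amssymb}
\usepackage{latexsym}

\newenvironment{pf}{\par\noindent{\bf Proof:}}{\unskip\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf PushPush is NP-hard in 2D:\\ A Proof without Crossovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Demaine, Demaine, and O'Rourke
that PushPush is NP-hard in 2D.
In this puzzle a robot seeks a goal cell among unit square blocks,
none of them fixed to the board. It can push one block at a time,
and a pushed block slides until it meets an obstacle.
Our reduction is from Vertex Cover in arbitrary graphs.
Apart from the blocks that form walls, it uses one block per edge and a
single lock of five blocks.
Corridors cross at ordinary junctions, with no crossover gadget.
\end{abstract}

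\section{Introduction}

Hardness proofs for pushing-block puzzles usually confine the robot to a
network of wires, and much of their effort goes into keeping it on the
right wire where two of them cross.
PushPush is a good example.
O'Rourke and the Smith Problem Solving Group~\cite{OS99} proved it NP-hard
in 3D, where one wire can pass under another.
Demaine, Demaine, and O'Rourke~\cite{DDO00a} brought that reduction
into the plane by building crossovers from several layers of smaller gadgets,
and then gave a second construction that also handles Push-1, where blocks
move one cell per push~\cite{DDO00b}.

The simplest earlier route known to us is that of Demaine, Demaine, Hoffmann,
and O'Rourke~\cite{DH01,DDHO03}. It assembles four small gadgets, one of
them a restricted crossing, into a network that makes the robot tour a planar
graph and 3-color it.
Ani et al.~\cite{ABD20} showed that one of the four, the NAND gadget, is
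enough; their argument still rests on the coloring reduction.
In another direction, Demaine, Hoffmann, and Holzer~\cite{DHH04}
proved the stronger result that PushPush is PSPACE-complete.

Here we reprove the NP-hardness theorem of~\cite{DDO00a} without keeping
the robot on wires.
The robot roams through a yard of intersecting corridors, from which it
must remove as many blocks as it can.
Each edge of a graph supplies one block, which can leave along the row of
either endpoint, but every row that is used retains one block.
The least number of blocks left behind is therefore the size of a minimum vertex
cover. One lock, in front of the goal, checks that enough blocks have left.
The only result we import is the NP-hardness of Vertex Cover.

Several ingredients are borrowed.
Walls made of $2\times2$ clusters, and a lock whose key cuts short the slide of
another block, come from~\cite{OS99,DDO00a}.
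Two of the five blocks in our lock act as the One-Way gadgets of those papers.
Two blocks that jam each other along a wall form a familiar Sokoban deadlock.
Hoffmann~\cite{Hof00} avoided crossovers by counting empty cells in a
matrix-like layout, for a robot that can push any number of blocks at once.
Finally, our lock lets the robot make a wrong move and catches it afterwards,
in the spirit of the checkable gadgets of~\cite{ACD22}.
We have not seen the encoding of Vertex Cover, or the argument of
Lemma~\ref{lem:cover}, elsewhere.

\section{Problem Classification}

In the classification of~\cite{DDO00a}, our puzzle has a robot that only pushes,
unit square blocks, no fixed blocks, one block per push, a path goal,
maximal sliding, and two dimensions.
Explicitly, an instance of {\em PushPush\/} is a rectangular board of cells,
some of which hold a block, together with empty cells $s$ and $t$.
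The robot starts at $s$ and may step to any horizontally or vertically
adjacent empty cell.
It may also push an adjacent block directly away from itself, provided that the cell
beyond the block is empty. The block then slides in that direction
as far as it can.\footnote{
It does not matter whether a push carries the robot into the vacated cell,
since it can step in or step back.
Nor does the behavior of the board's boundary matter, since our boards are
enclosed by walls.}
The question is whether the robot can reach $t$.

We reduce from {\em Vertex Cover}, which is NP-complete~\cite{Kar72}:
given a graph $G$ with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$ ($m\ge1$),
and an integer $0\le k\le n$, is there a set of at most $k$ vertices that
contains an endpoint of every edge?
Listing an edge several times does not change the answer,
so we may assume that
\[
K=m-k\ \ge\ 4 .
\]

\section{Frozen Blocks}

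Call a block {\em frozen\/} if it can never move again.

\begin{lemma}\label{lem:frozen}
If every block of a set $F$ has both a horizontal and a vertical neighbor in $F$,
then all blocks of $F$ are frozen.
\end{lemma}
\begin{pf}
A push requires the cells on two opposite sides of the block to be free of
blocks. So no member of $F$ can be the first to move.
\end{pf}

Our boards consist mostly of {\em walls}, drawn as \verb|#|.
These are ordinary blocks, but each lies in a $2\times2$ square of walls,
so they are frozen.
All other blocks are called {\em loose}.
Adding loose blocks to the set of walls in Lemma~\ref{lem:frozen} shows that
a block in a corner is frozen, that two adjacent blocks lying along a wall are
frozen, and that a pile of blocks in a dead end is frozen.

\section{Yard Component}

The {\em yard\/} encodes $G$; see Fig.~\ref{fig:yard}.
With the $y$-axis pointing up, it is the union of the following straight
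corridors.
\begin{enumerate}
\item For $v=1,\dots,n+1$, {\em row $v$\/} consists of the cells $(x,3v)$ with
$-1\le x\le 3m+4$. Its left end $(-1,3v)$ is its {\em pocket}.
Row $n+1$ is there only to give the robot access.
\item For each edge $e_j=\{u,v\}$ with $u<v$, {\em column $j$\/} consists of the
cells $(3j,y)$ with $3u\le y\le 3v$.
It holds one loose block, its {\em token}, at $(3j,3u+1)$.
\item The {\em well\/} at $x=0$ and the {\em aisle\/} at $x=3m+3$ run vertically
from row~$1$ to row $n+1$.
\end{enumerate}
The robot starts at $s=(3m+3,3)$.
The yard is surrounded by walls, except that the well continues downward
through $(0,2)$ into the lock of Section~\ref{sec:lock},
where it has room for $K$ tokens.

\begin{figure}[htbp]
\centering
\begin{minipage}{9cm}
\begin{verbatim}
# # # # # # # # # # # # # # # # # # #
# # # # # # # # # # # # # # # # # # #
# # . . . . . . . . . . . . . . . # #  row 4
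# # # . # # # # # # # # # # # . # # #
# # # . # # # # # # # # # # # . # # #
# # p . . . . . . . . . . . . . . # #  row 3
# # # . # # # # # . # # . # # . # # #
# # # . # # # # # . # # o # # . # # #
# # p . . . . . . . . . . . . . . # #  row 2
# # # . # # . # # . # # # # # . # # #
# # # . # # o # # o # # # # # . # # #
# # p . . . . . . . . . . . . s . # #  row 1
# # # . # # # # # # # # # # # # # # #
    well    1     2     3   aisle
\end{verbatim}
\end{minipage}
\caption{The yard for the edge list $\{1,2\},\{1,3\},\{2,3\}$.
Tokens are marked {\tt o}. The dots, the pockets {\tt p}, and {\tt s} are empty cells.}
\label{fig:yard}
\end{figure}

\begin{lemma}\label{lem:deliver}
If $G$ has a vertex cover of size at most $k$, then the robot can push exactly $K$
tokens down the well without leaving the yard, and then follow them into the lock.
\end{lemma}
\begin{pf}
The robot treats the edges one at a time.
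Between turns, each token still in the yard is in a pocket or at its initial cell,
so the robot can walk along the rows, the aisle, and the well.

Let $e_j=\{u,v\}$, with the endpoints now named so that $v$ is in the cover.
The robot enters column $j$ from row $u$ and pushes the token to the
other end of the column, which lies in row $v$.
It walks around by row $u$ and the aisle to row $v$, and pushes the token left.
If the pocket of row $v$ is empty, the token fills it.
Otherwise the token stops at $(0,3v)$, in the well.
The robot then gets above it by way of the aisle and row $n+1$, and pushes it down.

At most $k$ tokens go into pockets, so at some point the number sent down
reaches $m-k=K$. The robot, which is then in the well, stops pushing and walks down.
\end{pf}

The robot has many other options. For instance, it can use one token to halt
another at a junction, and so divert it into the column of a different edge.
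The next lemma shows that no such maneuver does better than a vertex cover.

\begin{lemma}\label{lem:cover}
If some sequence of moves leaves $r$ loose blocks in the yard, then $G$ has a
vertex cover of size at most $r$.
\end{lemma}
\begin{pf}
Let $S$ be the set of vertices $v$ such that some block was pushed along row $v$,
and let $J$ be the set of indices $j$ such that $e_j$ has no endpoint in $S$.
Adding to $S$ one endpoint of each such edge gives a vertex cover of size at most
$|S|+|J|$.
It suffices to find that many loose blocks in the yard at the end of the sequence.

For $v\in S$, consider the last push along row $v$.
The pushed block stops at an end of the row or against another block in the row.
Neither end has an $x$-coordinate divisible by $3$, and of two adjacent cells of the row at
most one does.
So just after this push, row $v$ holds a block whose $x$-coordinate is not
divisible by~$3$.
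This block has walls above and below it, and there are no more pushes along the
row, so it stays there.

For $j\in J$, consider the last push along column $j$.
The pushed block stops at an end of the column or against another block in the
column.
Neither end lies in a row of $S$, and of two adjacent cells of the column at most one lies in
any row.
So just after this push, column $j$ holds a block that is in no row of $S$.
If there was no push along column $j$, its token is such a block from the start.
From then on this block is not pushed vertically.
Nor is it pushed horizontally, since it is either between two walls or in a row
along which nothing is pushed. So it too stays there.

The blocks found for $S$ lie in different rows and in no column, and those
found for $J$ lie in different columns. Hence they are all distinct.
\end{pf}

\section{Lock Component}\label{sec:lock}

The {\em lock\/} is given cell by cell in Fig.~\ref{fig:lock}.
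Its only opening is the well, which enters at the top.
It has five loose blocks, $A,B,C,D,E$.
The corridor between $C$ and $E$ is the {\em track}, and the well crosses it at $q$.
The starred line occurs $K-4$ times, so that the well has exactly $K-1$ cells below $q$.
Thus the first $K-1$ tokens pushed down the well of an untouched lock
form a frozen pile below the track, and the $K$th stops at $q$.

The empty cells marked $1$, $2$, and $3$ form three {\em regions};
we count $t$ as part of region~3.
The idea is that the robot has to move $A$, and that $A$ will jam $C$ or $E$
unless a token stops it.

\begin{figure}[htbp]
\centering
\begin{minipage}{9cm}
\begin{verbatim}
                        well
# # # # # # # # # # # # # . # # # # # #
# # # # # # # # # # # # # . # # # # # #
# # 2 2 2 2 2 # # . . . . . # # # # # #
# # 2 # # # 2 # # . # # # . # # # # # #
# # 2 # # # 2 # # . # # # . # # # # # #
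# # 2 # # 2 2 # # . # # # . # # t 3 # #
# # 2 # # B C . . . A . . q . . E D # #
# # 2 # # 1 # # # # 1 # # . # # # 2 # #
# # 2 # # 1 # # # # 1 # # . # # # 2 # #
# # 2 # # 1 1 1 1 1 1 # # . # # # 2 # #
# # 2 # # # # # # # # # # . # # # 2 # #  (*)
# # 2 # # # # # # # # # # # # # # 2 # #
# # 2 # # # # # # # # # # # # # # 2 # #
# # 2 2 2 2 2 2 2 2 2 2 2 2 2 2 2 2 # #
# # # # # # # # # # # # # # # # # # # #
# # # # # # # # # # # # # # # # # # # #
\end{verbatim}
\end{minipage}
\caption{The lock. Capital letters are loose blocks.
Dots, digits, {\tt q}, and {\tt t} are empty cells.
The line {\tt (*)} occurs $K-4$ times.}
\label{fig:lock}
\end{figure}

\begin{lemma}\label{lem:lock}
{\rm(a)} If exactly $K$ tokens have been pushed down the well when the robot first
enters the lock, then the robot can reach $t$.
{\rm(b)} If the robot reaches $t$ from $s$, then at some earlier moment the lock held $K$
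tokens as well as its own five loose blocks.
\end{lemma}
\begin{pf}
By the cell of a block we mean its initial cell.

(a) There is a token at $q$.
The robot takes the corridor that branches left from the well, reaches the track, and
pushes $A$ right, against the token.
It walks through $A$'s cell and region~1, pushes $B$ up, and from $B$'s cell
pushes $C$ right.
It walks through $C$'s cell and region~2, pushes $D$ up, and from $D$'s cell
pushes $E$ left.
It then walks through $E$'s cell to $t$.

(b) We first show that all five blocks move, and that their first moves occur
in the order $A,B,C,D,E$.

The robot first enters region~3 from the cell of $D$ or of $E$.
Block $E$ has a wall below it and $D$ beside it, so it cannot move before $D$.
Block $D$ has a wall on its right, and the robot has not yet been above it,
so its first move is a push upward from region~2.
This freezes $D$ in the corner above its cell.
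The entry to region~3 is therefore from the cell of $E$.
So the robot enters region~2, then moves $D$, and then moves $E$.

As the first entry to region~2 precedes any move of $D$, it is from the cell of $B$
or of $C$.
The mirror image of the last argument shows that before this entry the robot enters
region~1, then moves $B$, and then moves $C$.
As the first entry to region~1 precedes any move of $B$, it is from the cell of $A$.
This establishes the order.

Now consider the first move of $A$.
There is a wall above $A$, so it slides along the track, with $C$ and $E$ still in place.
If the track held no token, $A$ would stop against $C$ or against $E$.
These two adjacent blocks, each with a wall below it, would be frozen,
whereas we know that both $C$ and $E$ move later.
So the track holds a token.
The first $K-1$ tokens to enter the lock are frozen below the track, so a $K$th
token entered before $A$ moved. Its arrival is the required moment.
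\end{pf}

\section{Complete Vertex Cover Reduction}

Place the lock below the yard, with the opening in its top line at $(0,2)$.
Take a rectangle that extends two cells beyond both components on every side,
and fill its remaining cells with walls.
Every wall lies in a $2\times2$ square of walls.
In the yard this holds because parallel corridors are at least three units apart,
and in the lock it can be read from Fig.~\ref{fig:lock}.
So no block needs to be fixed to the board.

\begin{theorem}
PushPush is NP-hard in 2D.
\end{theorem}
\begin{pf}
The board has width $O(m)$ and height $O(n+m)$, and can be written down in
polynomial time.
If $G$ has a vertex cover of size at most $k$, the robot reaches $t$ by
Lemmas~\ref{lem:deliver} and~\ref{lem:lock}(a).
Conversely, if the robot reaches $t$, then by Lemma~\ref{lem:lock}(b) the yard
at some moment held only $m-K=k$ loose blocks.
By Lemma~\ref{lem:cover}, $G$ has a vertex cover of size at most $k$.
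\end{pf}

\section{Summary}

Table~\ref{tab:proofs} compares the routes to NP-hardness in 2D.
Ours has $m+5$ loose blocks and needs no planar embedding or restricted form of the
source problem.
It depends on maximal sliding throughout, so unlike~\cite{DDO00b,DDHO03} it
says nothing about Push-1, and it does not recover the PSPACE-completeness
result of~\cite{DHH04}.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|l|p{5.6cm}|}
\hline
{\em Proof} & {\em Source problem} & {\em Gadgets} \\ \hline\hline
\cite{DDO00a} & SAT &
one-way, fork, clause lock, locking door, double lock, three crossovers \\ \hline
\cite{DDO00b} & SAT &
one-way, fork, H, no-reverse, lock, three crossovers \\ \hline
\cite{DDHO03} & Planar 3-Coloring &
one-way, fork, XOR crossing, NAND, assembled into a coloring network \\ \hline
via \cite{ABD20} & Planar 3-Coloring &
NAND, from which that network is simulated \\ \hline\hline
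{\bf Here} & {\bf Vertex Cover} & {\bf one lock, used once} \\ \hline
\end{tabular}
\caption{Routes to the NP-hardness of PushPush in 2D.}
\label{tab:proofs}
\end{table}

\end{document}
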